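# Convergence Rates in Sparse Matrix Graphical Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

Leng and Tang (2012) stated that penalized likelihood estimates each precision matrix of a matrix normal model at the rate available when the other is known. Their argument has gaps, and the existing repair needs extra assumptions and bounds only the sum of the two errors. We derive both rates from three short lemmas and one Hessian calculation. For the SCAD penalty we obtain the theorem as printed. For general penalties, including the LASSO, the printed statement is false. We prove the same rates, under the same growth conditions, after corrections that we justify by counterexamples.

KEY WORDS: Local minimizer; Matrix-variate normal distribution; Penalized likelihood; Rotation invariance; Sparsity.

## 1. INTRODUCTION

Many studies record a whole table for each sampling unit. Two datasets analyzed by Leng and Tang (2012) are typical:

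- weekly implied volatilities, indexed by 89 companies and 8 expiration dates;
- annual agricultural exports, indexed by 13 regions and 36 products.

The row graph and the column graph of such data can differ greatly in complexity, so each needs its own error bound. The usual model takes independent $p\times q$ matrices $X_1,\dots,X_n$ with

$$\operatorname{vec}(X_i)\sim N_{pq}(0,\Psi_0\otimes\Sigma_0).\tag{1}$$

The two graphs are encoded by the zeros of $\Omega_0=\Sigma_0^{-1}$ and $\Gamma_0=\Psi_0^{-1}$.

Theorem 1 of Leng and Tang (2012) asserts a separate Frobenius rate for each matrix. Its proof adapts Rothman et al. (2008) and Lam and Fan (2009) and splits the objective into seven terms. Sun and Khare (2025) showed that this proof examines only part of the relevant boundary and does not control the interaction between the factors. Their seven-step repair treats the LASSO under a determinant constraint. It bounds only the sum of the errors and needs additional assumptions. When $p$, $q$ and the numbers of edges are comparable, its tuning example requires $p\log p=o(n)$ rather than $\log p=o(n)$. Lyu et al. (2016) obtained the separate rates for a different estimator, a block update from a fixed starting value. Franks et al. (2026) and He and Cheng (2026) studied the unpenalized likelihood.

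In this article, we make the objective strongly convex near the truth, so that the error is bounded by the norm of a gradient. We then fit the harder factor first. Rotation invariance shows that this does not enlarge the gradient for the easier factor, and the two rates follow. No term-by-term decomposition, covering argument or entrywise analysis of the interaction is needed. Beyond elementary Gaussian calculations, the only outside input is the tail bound for the norm of a Gaussian matrix.

Section 2 describes the construction and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. The Appendix contains the proofs.

## 2. METHOD

Let $N=npq$ and $Q(A,B)=N^{-1}\sum_i\operatorname{tr}(X_iBX_i^{\mathrm T}A)$. For $\theta=(\Omega,\Gamma)$, the loss and the penalized criterion are

$$L(\theta)=Q(\Omega,\Gamma)-p^{-1}\log|\Omega|-q^{-1}\log|\Gamma|,\tag{2}$$

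$$g(\theta)=L(\theta)+\sum_{j\ne k}p_{\lambda_1}(|\omega_{jk}|)+\sum_{j\ne k}p_{\lambda_2}(|\gamma_{jk}|).\tag{3}$$

The LASSO penalty is $p_\lambda(t)=\lambda t$. The SCAD penalty (Fan and Li 2001) is nondecreasing, equals $\lambda t$ on $[0,\lambda]$, and is constant on $[3.7\lambda,\infty)$.

The loss is unchanged by the rescaling $(\Omega,\Gamma)\mapsto(t\Omega,\Gamma/t)$. We remove this flat direction with an augmented Lagrangian (Hestenes 1969):

$$f=L+(1-c)\ell+\ell^2,\qquad \ell(\Omega)=p^{-1}\log|\Sigma_0\Omega|.\tag{4}$$

Here $c$ is a number near 1, chosen later. The added terms depend only on $|\Omega|$. Franks et al. (2026) and Sun and Khare (2025) also fix the scale through determinants.

The three lemmas have the following roles and origins.

1. Lemma 1 bounds the interaction, which makes $f$ strongly convex. The bound and its trace-moment proof are due to Pisier (2012, 2014), building on Haagerup and Thorbjørnsen (1999). Franks et al. (2026) applied it to model (1). We include the proof.
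2. Lemma 2 bounds the gradient in $\Omega$ after $\Gamma$ has been fitted to the same data. Treating the larger factor first has a precedent in Franks et al. (2026), and He and Cheng (2026) also exploit orthogonal symmetry. Comparing Haar and Gaussian matrices by conditioning is classical; see Pisier (2014). Our observation is that the symmetry survives any fit based on the Gram matrix, including a sparse one.
3. Lemma 3 keeps the estimate out of the region near zero where the penalty may be very concave. It uses the familiar hard-thresholding property of $\ell_0$ penalties; see Fan and Lv (2014). The zero entries are then checked as in Fan and Li (2001).

## 3. ASYMPTOTICS

Assume $p,q\ge2$. Let $S_1$ and $S_2$ be the positions of the nonzero off-diagonal entries of $\Omega_0$ and $\Gamma_0$, with sizes $s_1$ and $s_2$. Put

$$r_1^2=\frac{(p+s_1)\log p}{npq},\qquad r_2^2=\frac{(q+s_2)\log q}{npq}.$$

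Transposing the data exchanges the factors, so we label them to have $r_1\le r_2$. We use the following conditions.

**A1.** The eigenvalues of $\Sigma_0$ and $\Psi_0$ lie in $(\tau,1/\tau)$ for a constant $\tau>0$.

**A2.** The penalty is nondecreasing, $p_\lambda(0)=0$, and $\lim_{t\downarrow0}p_\lambda(t)/(\lambda t)=k_0>0$.

**A3.** We have

$$\max_{S_1}p'_{\lambda_1}(|\omega_{0jk}|)=O\left[p^{-1}\{1+p/(s_1+1)\}^{1/2}\sqrt{\log p/(nq)}\right].\tag{5}$$

For some $0<h_1=o(\min_{S_1}|\omega_{0jk}|)$ and some $R_1$ with $\sqrt p\,r_1=o(R_1)$, we have $p''_{\lambda_1}=o(1/p)$ uniformly on the intervals

$$I_{jk}=\{t\ge h_1:\ |t-|\omega_{0jk}||\le R_1\},\qquad (j,k)\in S_1.$$

The corresponding statements hold for $\Gamma_0$, with $h_2$ and $R_2$.

**A4.** $r_1=o(\sqrt p\,\lambda_1)$ and $r_2=o(\sqrt q\,\lambda_2)$.

Conditions A1, A2 and A4 are those of Leng and Tang, with the usual conventions on a penalty written out. Condition A3 differs from theirs in two ways.

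First, they print the bound on $p''$ only at the true entries, although their Taylor expansion uses it nearby. We make the neighborhood explicit. Second, they print exponent 1 in place of $1/2$ in (5). The two versions agree when $p=O(s_1)$ or the derivative vanishes, and Example 1 shows that exponent 1 fails in general. Sun and Khare (2025) also use $1/2$.

For SCAD neither difference matters. The printed condition includes $\min_{S_1}|\omega_{0jk}|/\lambda_1\to\infty$, which gives A3 with $h_1=4\lambda_1$ and $R_1=1$, and likewise for $\Gamma_0$.

**Theorem 1.** [Rate of convergence] Assume A1–A4, $(p+s_1)\log p/(nq)\to0$ and $(q+s_2)\log q/(np)\to0$. There is a pair $\hat\theta=(\hat\Omega,\hat\Gamma)$ with

$$\frac{\|\hat\Omega-\Omega_0\|_F^2}{p}=O_p\left\{\Big(1+\frac{s_1}{p}\Big)\frac{\log p}{nq}\right\},\qquad
\frac{\|\hat\Gamma-\Gamma_0\|_F^2}{q}=O_p\left\{\Big(1+\frac{s_2}{q}\Big)\frac{\log q}{np}\right\},\tag{6}$$

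such that, with probability tending to one:

(a) $\hat\theta$ is a local minimizer of (3) among pairs with $|\Omega|=|\hat\Omega|$.

(b) If the penalties are constant on each interval of A3, as SCAD is, then $\hat\theta$ is an unconstrained local minimizer of (3).

The rates in (6) are $r_1^2$ and $r_2^2$. Part (b) is the conclusion of Leng and Tang. For other penalties the scale must in general be held fixed, as Example 2 shows. The pair we construct also vanishes wherever $\theta_0=(\Omega_0,\Gamma_0)$ does.

Leng and Tang further claimed (6) for the LASSO with tuning parameters at the noise level. The same argument gives this once the scale is fixed and the tuning constants are large enough.

**Theorem 2.** [LASSO] Assume A1 and the growth conditions of Theorem 1. Let the LASSO penalties satisfy (5) and its counterpart for $\Gamma_0$. Suppose that, for a sufficiently large $C=C(\tau)$,

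$$\lambda_1\ge Cp^{-1}\sqrt{\log p/(nq)},\qquad \lambda_2\ge Cq^{-1}\sqrt{\log q/(np)}.$$

Then there is a pair satisfying (6) that, with probability tending to one, is a local minimizer of (3) subject to $|\Omega|=|\Omega_0|$.

## 4. EXAMPLES

Each example satisfies all the conditions printed by Leng and Tang. Let $J_d$ be the $d\times d$ identity matrix with entries $(1,2)$ and $(2,1)$ changed to $1/2$, and take $\lambda_1=\lambda_2=\lambda$.

*Example 1 (the exponent).* Use the LASSO with $n=p=q$, $\Omega_0=\Gamma_0=J_p$ and $\lambda=\sqrt{\log p}/p$. No local minimizer satisfies (6), even if the scale of one factor is held fixed.

*Example 2 (the scale).* Let $p=q=2$, $\Omega_0=J_2$, $\Gamma_0=I$, $\lambda=n^{-1/3}$ and $p_\lambda(t)=(1-\lambda)\mathrm{SCAD}_\lambda(t)+\lambda^2t$. Our conditions A1–A4 also hold, but no unconstrained local minimizer satisfies (6).

*Example 3 (the normalization).* Leng and Tang normalize by $\omega_{11}=1$, but do not impose this in (3) or in their proof. It cannot be imposed. Use SCAD with $q=2$, $n=p^2$, $\Omega_0=I$, $\Gamma_0=I$ and $\lambda=p^{-1/4}$. No local minimizer subject to $\omega_{11}=1$ satisfies (6).

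## 5. CONCLUSION

Both rates follow from strong convexity once the scale is fixed and the expansion is centered at a fitted value of the harder factor. As in the original theorem, the conclusion is one of existence. Our construction uses the true parameters, and we do not claim that the alternating graphical LASSO algorithm finds this minimizer.

## APPENDIX

We write $\|\cdot\|$ for the operator norm. A $d_1\times d_2$ matrix $G$ of independent standard normal entries satisfies

$$P(\|G\|>\sqrt{d_1}+\sqrt{d_2}+t)\le e^{-t^2/2},\qquad t\ge0\tag{A.1}$$

(Davidson and Szarek 2001, Theorem II.13). The matrices $Z_i=\Omega_0^{1/2}X_i\Gamma_0^{1/2}$ are of this kind. Throughout we assume A1 and the growth conditions, which read $pr_1^2\to0$ and $qr_2^2\to0$.

For symmetric $A$ and $B$, put $U=\Sigma_0^{1/2}A\Sigma_0^{1/2}$, $V=\Psi_0^{1/2}B\Psi_0^{1/2}$ and

$$u=\|U\|_F/\sqrt p,\quad v=\|V\|_F/\sqrt q,\quad a=\operatorname{tr}U/p,\quad b=\operatorname{tr}V/q.$$

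Then $|a|\le u$ and $|b|\le v$.

**Lemma 1.** There is $\varepsilon_n=o_p(1)$ such that $|Q(A,B)-ab|\le\varepsilon_nuv$ for all symmetric $A,B$.

*Proof.* Let $D=\sum_i\{Z_i\otimes Z_i-E(Z_i\otimes Z_i)\}$. Then $Q(A,B)-ab=N^{-1}\operatorname{vec}(U)^{\mathrm T}D\operatorname{vec}(V)$, so we may take $\varepsilon_n=\sqrt{pq}\,\|D\|/N$.

Let $Z_i'$ be independent copies and $Y=\sum_iZ_i\otimes Z_i'$. Jensen's inequality and the rotation $(Z,Z')\mapsto(Z+Z',Z-Z')/\sqrt2$ give

$$E\|D\|\le E\Big\|\sum_i(Z_i\otimes Z_i-Z_i'\otimes Z_i')\Big\|=E\Big\|\sum_i(Z_i\otimes Z_i'+Z_i'\otimes Z_i)\Big\|\le2E\|Y\|.$$

For $\mathbf i\in\{1,\dots,n\}^{2\nu}$, let $w_{\mathbf i}=E\operatorname{tr}(Z_{i_1}Z_{i_2}^{\mathrm T}\cdots Z_{i_{2\nu-1}}Z_{i_{2\nu}}^{\mathrm T})$, and let $w=E\operatorname{tr}\{(Z_1Z_1^{\mathrm T})^\nu\}$. By Wick's formula $0\le w_{\mathbf i}\le w$, since making all indices equal only admits more pairings. Also $\sum_{\mathbf i}w_{\mathbf i}=n^\nu w$, since $\sum_iZ_i$ has the law of $\sqrt nZ_1$. Hence

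$$E\|Y\|^{2\nu}\le E\operatorname{tr}\{(YY^{\mathrm T})^\nu\}=\sum_{\mathbf i}w_{\mathbf i}^2\le n^\nu w^2\le n^\nu\big(pE\|Z_1\|^{2\nu}\big)^2.$$

With $\nu=p+q$, (A.1) gives $E\|Y\|=O\{\sqrt n(p+q)\}$. Thus $\varepsilon_n^2=O_p\{p/(nq)+q/(np)\}=o_p(1)$. ∎

**Lemma 2.** Let $\tilde\Gamma$ be a measurable function of $W=\sum_iX_i^{\mathrm T}\Omega_0X_i$ with $0\prec\tilde\Gamma\preceq2\Gamma_0$, and let $c=Q(\Omega_0,\tilde\Gamma)$. For each $K>0$,

$$P\left\{\max_{j,k}\Big|\Big(\frac1{nq}\sum_iX_i\tilde\Gamma X_i^{\mathrm T}-c\Sigma_0\Big)_{jk}\Big|>3K\sqrt{\frac{\log p}{nq}}\right\}\le2p^{2+2/\tau^2-K}+o(1).$$

*Proof.* Stack the $Z_i$ into an $m\times q$ matrix $Z$, where $m=np$, and set $M=Z\Psi_0^{1/2}\tilde\Gamma\Psi_0^{1/2}Z^{\mathrm T}$. Then $\operatorname{tr}M=Nc$. Since $q=o(m)$, (A.1) gives $\|M\|\le2\|Z\|^2\le3m$ with probability tending to one.

The $(j,k)$ entry in the statement equals $\operatorname{tr}(HM)/(nq)$. Here $H=I_n\otimes H_0$, and $H_0$ is the traceless part of $\Sigma_0^{1/2}(e_je_k^{\mathrm T}+e_ke_j^{\mathrm T})\Sigma_0^{1/2}/2$. Thus $\operatorname{tr}H=0$, $\|H\|\le1/\tau$ and $\|H\|_F^2\le n/\tau^2$.

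For orthogonal $O$, replacing $Z$ by $OZ$ leaves $W$ unchanged. So $M$ and $OMO^{\mathrm T}$ have the same law. Write $M_0=M/\|M\|=\int_0^1P_s\,ds$, where $P_s$ projects onto the eigenspaces of $M_0$ with eigenvalue above $s$. Given its rank $d\le q$, the projection $P_s$ is uniformly distributed.

A uniform projection $\Pi$ of rank $d$ is the projection onto the column space of an $m\times d$ standard normal matrix $G$. Rotation invariance and a trace computation give $E(GG^{\mathrm T}\mid\Pi)=m\Pi$. For $|t|\le\tau/4$, Jensen's inequality yields

$$Ee^{tm\operatorname{tr}(H\Pi)}\le Ee^{t\operatorname{tr}(HGG^{\mathrm T})}=|I-2tH|^{-d/2}\le e^{2nqt^2/\tau^2}.$$

The last step uses $\operatorname{tr}H=0$ and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. By Jensen's inequality in $s$, the same bound holds with $M_0$ in place of $\Pi$.

Take $t=\pm\sqrt{\log p/(nq)}$, which tends to zero. Markov's inequality gives

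$$P\{m|\operatorname{tr}(HM_0)|>K\sqrt{nq\log p}\}\le2p^{2/\tau^2-K}.$$

Sum over $(j,k)$ and use $\|M\|\le3m$. ∎

**Lemma 3.** Let $0<\mu\le\Lambda$, $\kappa=2\sqrt{\Lambda/\mu}$ and $r>0$. Let $x^*$ be a vector with nonzero coordinates, and let $0\le\eta_j\le|x_j^*|/\kappa$. On the closed ball of radius $8r/\mu$ about $x^*$, suppose that:

- $F$ is continuous and $\mu$-strongly convex, with $\|\nabla F(x^*)\|_2\le r$;
- on either side of zero, $F$ has a $\Lambda$-Lipschitz derivative as a function of each single coordinate.

Then there is $\hat x$ with $\|\hat x-x^*\|_2\le4r/\mu$ whose nonzero coordinates satisfy $|\hat x_j|>\eta_j$. It locally minimizes $F$ when its zero coordinates are held at zero.

*Proof.* Let $\hat x$ minimize the lower semicontinuous function $F(x)+\Lambda\sum_j\eta_j^2\,1\{x_j\ne0\}$ over the ball, and put $\rho=\|\hat x-x^*\|_2$. Comparison with $x^*$ gives

$$\mu\rho^2/2-r\rho\le F(\hat x)-F(x^*)\le\Lambda\sum_{j:\hat x_j=0}\eta_j^2\le\Lambda\rho^2/\kappa^2=\mu\rho^2/4.$$

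So $\rho\le4r/\mu$. Hence $\hat x$ is interior and locally minimizes $F$ in its nonzero coordinates.

Suppose $0<|\hat x_j|\le\eta_j$. Since $\kappa\ge2$, we have $|\hat x_j|\le|\hat x_j-x^*_j|\le\rho$, so setting this coordinate to zero keeps the point in the ball. Because $\partial_jF(\hat x)=0$, this raises $F$ by at most $\Lambda\eta_j^2/2$. It saves $\Lambda\eta_j^2$, a contradiction. ∎

By strict convexity there is at most one minimizer with a given support. Ordering the supports therefore gives a measurable choice of $\hat x$.

**Proof of Theorem 1.** Give pairs of symmetric matrices the Euclidean norm $\|(A,B)\|_2^2=\|A\|_F^2/p+\|B\|_F^2/q$. Orthonormal coordinates are $\omega_{jj}/\sqrt p$ and $\sqrt{2/p}\,\omega_{jk}$ for $j<k$, and likewise for $\Gamma$. All derivatives refer to these coordinates. Thresholds for Lemma 3 are quoted on the scale of matrix entries and are zero on the diagonal.

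An off-diagonal coordinate $x$ of $\Omega$ has penalty $2p_{\lambda_1}(\sqrt{p/2}\,|x|)$. Conditions A2–A4 therefore give three facts, and their counterparts for $\Gamma$:

- (P1) The slope of the penalty at zero, $k_0\sqrt{2p}\,\lambda_1$, is of larger order than $r_1$.
- (P2) Its second derivative is uniformly $o(1)$ on the intervals of A3.
- (P3) Its gradient at $\Omega_0$, over the nonzero coordinates, has norm $O(r_1)$.

*Step 1: Curvature.* Let $\mathcal N=\{\|\Omega-\Omega_0\|_F\le\delta,\ \|\Gamma-\Gamma_0\|_F\le\delta\}$, where $\delta\le\tau/2$. The second derivative of (4) in direction $(A,B)$ is

$$(c-2\ell)\frac{\operatorname{tr}\{(\Omega^{-1}A)^2\}}p+\frac{\operatorname{tr}\{(\Gamma^{-1}B)^2\}}q+2Q(A,B)+2\Big\{\frac{\operatorname{tr}(\Omega^{-1}A)}p\Big\}^2.$$

Suppose $|c-1|\le\delta$ and $\varepsilon_n\le\delta$. By Lemma 1, on $\mathcal N$ this equals

$$u^2+v^2+2ab+2a^2+O(\delta)(u^2+v^2).$$

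Now $-v^2/2\le2ab+2a^2\le3(u^2+v^2)$. So for a small constant $\delta=\delta(\tau)$, the Hessian of $f$ on $\mathcal N$ has eigenvalues in $[\tau^2/3,\,5/\tau^2]$.

Restrict for now to pairs that vanish wherever $\theta_0$ does. For each remaining off-diagonal entry, keep its penalty on its interval from A3 and extend it to $[0,\infty)$ by the tangent lines at the endpoints. Let $F$ be $f$ plus these modified penalties. They are nondecreasing, so their kinks at zero are convex. By (P2), $F$ has the convexity and smoothness required by Lemma 3 on $\mathcal N$, with $\mu=\tau^2/4$ and $\Lambda=6/\tau^2$.

*Step 2: Fit $\Gamma$.* The function $F(\Omega_0,\cdot)$ does not involve $c$ and depends on the data only through $W$. Its curvature bounds hold for every sample, because $A=0$ removes the random term above.

Apply Lemma 2 to the transposed data, with the constant matrix $\Omega_0$ in the role of $\tilde\Gamma$. Since $Q(\Omega_0,\Gamma_0)\sim\chi^2_N/N$ is $1+O_p(N^{-1/2})$, we obtain

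$$\max_{\Gamma\text{-coordinates}}|\partial f(\theta_0)|=O_p\big(\sqrt{\log q/N}\big).\tag{A.2}$$

There are at most $q+s_2$ nonzero coordinates. With (P3), the gradient of $F(\Omega_0,\cdot)$ at $\Gamma_0$ thus has norm $O_p(r_2)$.

Apply Lemma 3 at $\Gamma_0$, with threshold $\kappa h_2$ and with $r$ equal to this norm plus $r_2$. The threshold is admissible for large $n$ by A3. Since $qr_2^2\to0$, the ball lies in $\mathcal N$ with probability tending to one. Call the result $\tilde\Gamma$, and put $\tilde\Gamma=\Gamma_0$ if the ball does not lie in $\mathcal N$.

Then $\tilde\Gamma$ is a function of $W$ with $0\prec\tilde\Gamma\preceq2\Gamma_0$. Its nonzero off-diagonal entries exceed $\kappa h_2$ in modulus. The pair $\tilde\theta=(\Omega_0,\tilde\Gamma)$ satisfies $\|\tilde\theta-\theta_0\|_2=O_p(r_2)$.

*Step 3: Fit both factors.* From here on, statements hold with probability tending to one. Choose $c=Q(\Omega_0,\tilde\Gamma)$. By Lemma 1, $c=1+o_p(1)$, so Step 1 applies.

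The derivative of $f$ at $\tilde\theta$ in direction $(A,0)$ is $p^{-1}\operatorname{tr}[\{(nq)^{-1}\sum_iX_i\tilde\Gamma X_i^{\mathrm T}-c\Sigma_0\}A]$. Lemma 2 therefore gives

$$\max_{\Omega\text{-coordinates}}|\partial f(\tilde\theta)|=O_p\big(\sqrt{\log p/N}\big).\tag{A.3}$$

Consider the gradient of $F$ at $\tilde\theta$ over the nonzero coordinates of $\tilde\theta$. Its $\Gamma$-part is zero by Step 2. Its $\Omega$-part has norm $O_p(r_1)$ by (A.3) and (P3).

Apply Lemma 3 in these coordinates, with thresholds $h_1$ and $h_2$ and $r=O_p(r_1)$. The ball lies in $\mathcal N$, because $pr_1^2\to0$ and $qr_1^2\le qr_2^2\to0$. We obtain $\hat\theta$ with $\|\hat\theta-\tilde\theta\|_2=O_p(r_1)$. Since $r_1\le r_2$, this proves both rates in (6).

*Step 4: Return to $g$.* Let $g_c=g+(1-c)\ell+\ell^2$, and let $T$ be the space of pairs that vanish wherever $\hat\theta$ does. By the thresholds and (6), the modulus of each nonzero off-diagonal entry of $\hat\theta$ is interior to its interval from A3. So $F-g_c$ is constant near $\hat\theta$ in $T$, and $\hat\theta$ locally minimizes $g_c$ in $T$.

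The full gradient of $f$ is $\Lambda$-Lipschitz on $\mathcal N$. By (A.3) and (A.2), its coordinates at $\hat\theta$ are uniformly $O_p(r_1)$ for $\Omega$ and $O_p(r_2)$ for $\Gamma$. By (P1), they are less than half the slopes of the penalties at zero. Hence, sufficiently near $\hat\theta$, setting the coordinates outside $T$ to zero cannot increase $g_c$. So $\hat\theta$ is a local minimizer of $g_c$, which proves (a).

In case (b), $g-L$ is constant near $\hat\theta$ in $T$, so $g$ is invariant there under rescaling. A rescaling with $t$ near 1 brings any nearby pair to determinant $|\hat\Omega|$. Thus $\hat\theta$ locally minimizes $g$ in $T$. Differentiating $g_c$ along the rescaling gives $1-c+2\ell(\hat\Omega)=0$, so $\nabla L(\hat\theta)=\nabla f(\hat\theta)$. The preceding paragraph now applies to $g$, which proves (b). ∎

**Proof of Theorem 2.** Let $F$ be $f$ plus the LASSO penalties, on all of $\mathcal N$. It is $\mu$-strongly convex by Step 1. In place of Lemma 3, note that if such a function has a subgradient of norm at most $r$ at $x^*$, its minimizer over the ball of radius $3r/\mu$ lies within $2r/\mu$ of $x^*$ and is interior.

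Repeat Steps 2 and 3 with subgradients. Only the coordinates outside the true supports are new. If $p\to\infty$ and $C$ is large, Lemma 2 shows that the LASSO subdifferential cancels all such $\Omega$-coordinates of the gradient, with probability tending to one. If $p$ is bounded, they contribute $O_p(r_1)$ by (A.3). The same holds for $\Gamma$, and passing to subsequences covers all cases. So we obtain $\tilde\Gamma$, a function of $W$ with error $O_p(r_2)$, and a subgradient of $F$ at $\tilde\theta$ of norm $O_p(r_1)$.

For the joint fit, minimize $F+\delta|\ell|/2$. This is the maximum of the two versions of $F$ with $c\pm\delta/2$ in place of $c$, so it is strongly convex. It dominates $F$ and equals $F$ at $\tilde\theta$, so the same subgradient serves. Its minimizer $\hat\theta$ therefore satisfies (6).

At $\hat\theta$, in the unpenalized direction $(I,0)$, the derivative of $f$ is $O_p(r_1)=o_p(1)$. The derivative of $\ell$ is $\operatorname{tr}(\hat\Omega^{-1})/p$, which is bounded away from zero. With probability tending to one, minimality thus forces $\ell(\hat\Omega)=0$. On $\{\ell=0\}$ the minimized function equals $g$. ∎

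**Verification of the Examples.** Suppose a local minimizer satisfies (6). The Hessian of $L$ is bounded on $\mathcal N$, as in Step 1. By (A.2) and its transpose, all partial derivatives of $L$ at $\hat\theta$ are uniformly $O_p(r_1+r_2)$.

In Example 1, $r_1=r_2\asymp\lambda$, and both $\hat\omega_{12}$ and $\hat\gamma_{12}$ tend to $1/2$. The penalty derivative in either coordinate is $\sqrt{2p}\,\lambda$, which is of larger order than $r_1+r_2$. Stationarity fails in whichever factor is unconstrained.

In Example 2, $\hat\gamma_{12}=o_p(\lambda)$, and the penalty has slope $\lambda\gg n^{-1/2}$ on $(0,\lambda]$. Stationarity forces $\hat\gamma_{12}=0$, while $\hat\omega_{12}\ne0$. Rescaling with $t<1$ then preserves $L$ and strictly lowers the penalty, a contradiction.

In Example 3, the same slope comparison makes both estimates diagonal. Stationarity in the other diagonal entries and scale invariance of $L$ give stationarity in $\omega_{11}$ as well. With $\hat\omega_{11}=1$, this reads

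$$\frac1{2n}\sum_{i=1}^n\sum_{k=1}^2\hat\gamma_{kk}(X_i)_{1k}^2=1.$$

By (6), $\hat\gamma_{kk}=1+O_p\{(np)^{-1/2}\}$. So a $\chi^2_{2n}/(2n)$ variable equals $1+o_p(n^{-1/2})$, contrary to the central limit theorem. ∎

## REFERENCES

Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces* (Vol. 1), Amsterdam: North-Holland, 317–366.

Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Fan, Y., and Lv, J. (2014), "Asymptotic Properties for Combined $L_1$ and Concave Regularization," *Biometrika*, 101, 57–70.

Franks, C., Oliveira, R., Ramachandran, A., and Walter, M. (2026), "Near Optimal Sample Complexity for Matrix and Tensor Normal Models via Geodesic Convexity," *The Annals of Statistics*, 54, 93–119.

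Haagerup, U., and Thorbjørnsen, S. (1999), "Random Matrices and K-Theory for Exact C\*-Algebras," *Documenta Mathematica*, 4, 341–450.

He, H., and Cheng, G. (2026), "Tensor-Normal Maximum Likelihood Estimation at the Operator-Norm Sample Threshold," arXiv:2608.10488.

Hestenes, M. R. (1969), "Multiplier and Gradient Methods," *Journal of Optimization Theory and Applications*, 4, 303–320.

Lam, C., and Fan, J. (2009), "Sparsistency and Rates of Convergence in Large Covariance Matrix Estimation," *The Annals of Statistics*, 37, 4254–4278.

Leng, C., and Tang, C. Y. (2012), "Sparse Matrix Graphical Models," *Journal of the American Statistical Association*, 107, 1187–1200.

Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J., and Cheng, G. (2016), "Tensor Graphical Model: Non-convex Optimization and Statistical Inference," arXiv:1609.04522.

Pisier, G. (2012), "Grothendieck's Theorem, Past and Present," *Bulletin of the American Mathematical Society*, 49, 237–323; extended version, arXiv:1101.4195.

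Pisier, G. (2014), "Quantum Expanders and Geometry of Operator Spaces," *Journal of the European Mathematical Society*, 16, 1183–1219.

Rothman, A. J., Bickel, P. J., Levina, E., and Zhu, J. (2008), "Sparse Permutation Invariant Covariance Estimation," *Electronic Journal of Statistics*, 2, 494–515.

Sun, H., and Khare, K. (2025), "High Dimensional Convergence Rates for Sparse Precision Estimators for Matrix-Variate Data," arXiv:2507.01741.
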